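# A Short Proof of the Mistake Bound for On-line Learning with Delayed Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mesterharm's main theorem on delayed label feedback bounds the mistakes of a transformed on-line algorithm by $M+F(\mathcal D,C)-C$. Here $M$ is the original mistake bound, $C$ counts changes of state, and $F$ is a combinatorial function of the delays $\mathcal D$. We derive this bound from one counting observation. The theorem needs a correction, since a six-trial example refutes it as printed. We count the updates that the transformation accepts, and obtain the bound for every base algorithm once one symbol of the transformation is changed. The same proof covers the unchanged transformation for deterministic mistake-driven algorithms.

## 1 Introduction

This paper concerns on-line learning when labels arrive late. In the traditional model, a learner sees an instance, predicts its label, and is told the answer at once [2]. In the delayed model of Mesterharm [1], it may have to make many more predictions first. His main result, Theorem 1 of [1], turns a traditional algorithm $B$ into a delayed algorithm $OD1$-$B$ and bounds its expected mistakes on a sequence $s$ by

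$$E[\mathrm{Mist}(B)]+E[F(\mathcal D,\mathrm{Change}(B,s))]-E[\mathrm{Change}(B,s)].$$

The argument in [1] solves a list problem by an exchange argument, splits the instances into three groups, and asserts that the list problem bounds one of the groups. Our proof uses a single set. Every mistake occurs on an instance that is never labeled or is outstanding when some update is accepted. Sorting these instances by age shows that there are at most $F(\mathcal D,C)$ of them.

The printed statement is false, so we prove a corrected one. There are two corrections, and Sect. 3.3 shows that the bound fails if either is omitted.

- For general $B$, an accepted update must cause all outstanding instances to be discarded, not just the older ones. This changes one symbol of the pseudo-code.
- An update on which $B$ may err must be counted even if $B$ keeps its state. This makes no difference for noise-free problems, or for algorithms that react to each of their errors.

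With these corrections we lose nothing in the formula, and we allow arbitrary delays, noise, shifting targets and randomization. Sect. 4 is a supplement on how to count changes of state alone.

The model, the transformation, and the comparison with $B$ on a subsequence are due to Mesterharm [1]. His dissertation [3] also treats the model. We have not been able to consult its text, so our comparisons are with [1]. Weinberger and Ordentlich [4] and Joulani, György and Szepesvári [5] handle delays by running several copies of $B$. This multiplies $M$ by the number of copies and does not give the bound above. Discarding feedback that belongs to an outdated state is known in parallel optimization [6]. The sorting step is the familiar earliest-deadline rule for unit jobs.

## 2 Notation

Algorithm $B$ has a state $\sigma$, initially $\sigma_0$. It predicts by sampling from the distribution $\mathrm{Pred}(\sigma,x)$, and on label $y$ it moves to $\mathrm{Update}(\sigma,x,y)$. Its *loss* is its probability of a mistake,

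$$\ell(\sigma,x,y)=1-\mathrm{Pred}(\sigma,x)[y].$$

Thus the expected number of mistakes is the expected total loss. A deterministic algorithm is *mistake-driven* if it changes state only on mistakes. We write $\mathrm{Change}(B,v)$ for the number of changes of state when $B$ runs without delays on a sequence $v$.

An adversary is a set $\mathcal S$ of sequences of labeled instances that is closed under taking subsequences. These are the subset adversaries of [1], and they include the noisy and shifting adversaries of its main theorem. Let $M=E[\mathrm{Mist}(B)]$ be the worst-case expected number of mistakes of $B$ against $\mathcal S$ without delays. We assume that $M$ is finite.

Fix $s=((x_t,y_t))_t\in\mathcal S$, and name each instance by its trial $t$. Its delay is $\delta_t\in\{1,2,\dots,\infty\}$, and the delays form a sub-multi-set of a multi-set $\mathcal D$. The label $y_t$ is returned at the end of trial $t+\delta_t-1$. We call $t$ *outstanding* in trials $t,\dots,t+\delta_t-1$. If $s$ is finite, the clock keeps running until all labels with finite delay have been returned.

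Randomized predictions need no special treatment. If the state itself is random, we use two conventions. First, the number of random bits consumed is part of the state, so an update that tosses a coin is a change. Second, $M$ must hold against an adversary that sees the state. The second is implicit in [1], where the subsequence given to $B$ depends on the states of $B$.

## 3 Instances Generated by an Adversary

Call a list $L_1,L_2,\dots$ drawn from $\mathcal D$ *admissible* for $C$ if $L_j\ge j/C$ for all $j$, where $j/0=\infty$. So the first $C$ entries are at least 1, the next $C$ are at least 2, and so on. As in [1], $F(\mathcal D,C)$ is the greatest length of an admissible list, possibly infinite. If no element of $\mathcal D$ exceeds $k$, then $F(\mathcal D,C)\le kC$.

**Lemma 1.** *Let $\tau_1,\dots,\tau_C$ be trials, not necessarily distinct. Let $P$ be the set of instances that are outstanding in one of these trials or have infinite delay. Then $|P|\le F(\mathcal D,C)$.*

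*Proof.* For each $t\in P$ with finite delay, choose a trial $\tau_i$ in which it is outstanding, and call $\tau_i-t+1$ its *age*. The age lies between 1 and $\delta_t$. The age and $i$ determine $t$, so at most $C$ instances have any given age. List these instances by increasing age. The $j$th has age at least $j/C$, and hence delay at least $j/C$. Their delays, followed by the infinite delays, form an admissible list. □

### 3.1 Algorithm

Fig. 1 gives $OD1$-$B$ and its corrected form $OD1^*$-$B$. They differ only in the last line.

```
Initialization
  σ ← σ_0,  last ← 0
Trial t
  Prediction: store x_t and predict with Pred(σ, x_t).
  Update: for each label y_a returned now, in increasing order of a
    If a > last then                           (a is examined)
      σ' ← Update(σ, x_a, y_a)
      If σ' ≠ σ or ℓ(σ, x_a, y_a) > 0 then     (a is accepted)
        σ ← σ'
        last ← a  in OD1-B;   last ← t  in OD1*-B
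```

**Fig. 1.** The delayed algorithms $OD1$-$B$ and $OD1^*$-$B$

Let $A$ be the set of accepted instances, let $C=|A|$, and let $u$ be the corresponding subsequence of $s$. Instances are accepted in increasing order, and nothing else alters $\sigma$. Therefore $\sigma$ passes through the states of $B$ on $u$.

Since $u\in\mathcal S$, the expected loss of $B$ on $u$ is at most $M$. This remains true for random states. By our first convention, the next instance to be accepted is determined before any further coin is tossed, so an adversary watching the state can generate $u$.

Call $B$ *responsive* if it changes state whenever its loss is positive. For such an algorithm, $C$ is exactly $\mathrm{Change}(B,u)$. Responsiveness is automatic in the noise-free model of [1], with or without shifting. Otherwise the adversary could repeat an instance with positive loss forever, and $M$ would be infinite.

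### 3.2 Upper-bound on Mistakes

**Theorem 1.** *Let $C$ be the number of accepted instances, and assume $E[C]<\infty$. For every on-line algorithm $B$, the expected number of mistakes of $OD1^*$-$B$ is at most*

$$E[\mathrm{Mist}(B)]+E[F(\mathcal D,C)]-E[C].$$

*The same bound holds for $OD1$-$B$ if $B$ is deterministic and mistake-driven.*

*Proof.* Let $\ell_t$ be the loss of the prediction in trial $t$. Apply Lemma 1 to the trials in which the $C$ acceptances occur. The resulting set $P$ contains $A$.

If $t\notin P$, then its label is returned, and nothing is accepted while $t$ is outstanding. So `last` stays below $t$, and $t$ is examined in the state that predicted it. Since $t$ is not accepted, $\ell_t=0$. Hence

$$\sum_t\ell_t\;\le\;\sum_{t\in A}\ell_t+|P\setminus A|\;\le\;\sum_{t\in A}\ell_t+F(\mathcal D,C)-C.\tag{1}$$

For $t\in A$, the loss $\ell_t$ is at most the loss of $B$ on that instance of $u$. In $OD1^*$-$B$ the two are equal, because any acceptance between the prediction and the examination of $t$ would have set `last` to at least $t$. For a deterministic mistake-driven $B$, the loss on each instance of $u$ is 1. In both cases $E[\sum_{t\in A}\ell_t]\le M$, and the theorem follows from (1). □

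Mesterharm draws two consequences for bounded delays, Corollary 1 and Theorem 2 of [1]. With $C$ as above, both hold for his unchanged transformation.

**Corollary 1.** *If no element of $\mathcal D$ exceeds $k$, then for every $B$ both algorithms of Fig. 1 make at most $M+(k-1)E[C]$ expected mistakes.*

*Proof.* At most $k$ instances are outstanding in any trial. So at most $(k-1)C$ instances are outstanding in a trial where some other instance is accepted. Each remaining instance is examined in the state that predicted it. Either it has zero loss, or it is accepted and has the same loss as it has for $B$ on $u$. □

Let $MD$-$DR$-$B$ be the algorithm of [1] that predicts a most probable label of $B$, and applies the update of $B$ only when this label is wrong.

**Corollary 2.** *If no element of $\mathcal D$ exceeds $k$, then $OD1$-$MD$-$DR$-$B$ makes at most $2kM$ mistakes (in expectation, if the state of $B$ is random).*

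*Proof.* Algorithm $MD$-$DR$-$B$ errs on every instance of $u$. So $B$ passes through the same states on $u$, with loss at least $1/2$ at each step. Thus $E[C]\le2M$. By (1), there are at most $F(\mathcal D,C)\le kC$ mistakes. □

### 3.3 Lower-bound on Mistakes

Two examples justify the corrections. The first refutes Theorem 1 of [1] however changes are counted.

**Example 1.** The instances are non-negative integers, and every label is 1. The state is an even number or $\infty$, initially 0. Algorithm $B$ predicts 1 if $x\le\sigma$ and 0 otherwise. It moves to $\infty$ if $x>\sigma$, moves to $\sigma+2$ if $x=\sigma$, and otherwise keeps its state. Thus $M=1$.

Let $\mathcal D$ consist of $m$ copies of $m+1$ and infinitely many 1s. An admissible list contains at most $C$ ones, so $F(\mathcal D,C)-C\le m$ for every $C$. The claimed bound is therefore at most $m+1$.

Present $0,2,\dots,2m-2$ with delay $m+1$, and then $1,3,\dots,2m-1$ with delay 1. Algorithm $OD1$-$B$ errs in trials $2,\dots,m$. By induction on $i=1,\dots,m$, it enters trial $m+i$ in state $2i-2$ and errs on $x=2i-1$. It then accepts instance $i$ and moves to state $2i$. In that state instance $m+i$ is not accepted, so `last` remains $i$. The total is $2m-1$ mistakes, which exceeds $m+1$ for $m\ge3$.

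The step of [1] that fails is the subtraction of $C$. An instance that causes a change may itself have been predicted from an outdated state.

**Example 2.** The adversary may use $(p,1)$ freely and the noisy instance $(q,1)$ at most $m$ times. Algorithm $B$ always predicts 0 on $q$ and ignores its label. It predicts 0 on $p$ until it has seen the label of $p$, and 1 afterwards. Thus $M=m+1$, and $B$ changes state at most once.

Let $\mathcal D$ consist of infinitely many 1s and 3s. Present the pair $p,q$ a total of $m$ times, with delay 3 for $p$ and delay 1 for $q$. Both algorithms of Fig. 1 accept every $q$, discard every $p$, and make $2m$ mistakes. Counting only changes of state would give a bound of at most $m+3$, which is false for $m\ge4$.

## 4 Counting Only Changes of State

For a $B$ that is not responsive, Example 2 shows that a bound in terms of changes of state needs a different algorithm. We give one for fixed targets and one for general adversaries. Neither needs coin tosses to be counted as changes.

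### 4.1 Fixed Targets

With a fixed target and a budget on the total noise, $\mathcal S$ is closed under reordering.

**Theorem 2.** *Assume $\mathcal S$ is closed under reordering. Remove the test $\ell>0$ from $OD1^*$-$B$, so that $C$ is the number of changes of state. Then the bound of Theorem 1 holds for every $B$.*

*Proof.* Every examined instance is examined in the state that predicted it. So the total loss on these instances is the loss of $B$ on a reordered subsequence of $s$, and its expectation is at most $M$. Define $P$ as in the proof of Theorem 1. Every unexamined instance lies in $P\setminus A$, which has at most $F(\mathcal D,C)-C$ elements. □

### 4.2 Shifting Targets

Let $LAG_k$-$B$ predict with its current state and update with instance $t$ at the end of trial $t+k-1$. If the label has not arrived by then, it skips the instance. This is a fixed-lag form of the algorithm that [1] uses for distributions. Skipping long delays also appears in [7], and charging delay to the movement of the learner appears in [8].

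**Theorem 3.** *Let $\mathcal D$ be infinite, and let $c$ be a positive integer with $E[\mathrm{Change}(B,v)]\le c$ for all $v\in\mathcal S$. For some $k$ depending only on $\mathcal D$ and $c$, algorithm $LAG_k$-$B$ makes at most $M+F(\mathcal D,c)-c$ expected mistakes. Here $M$ need only hold for fixed sequences.*

*Proof.* Let $N_k$ be the number of elements of $\mathcal D$ greater than $k$, and let $v$ be the subsequence of instances with delay at most $k$. The updates are those of $B$ on $v$. The two algorithms predict an instance $t$ of $v$ from the same state, unless one of the instances $t-k+1,\dots,t-1$ changes the state. So the expected number of mistakes is at most $M+(k-1)c+N_k$.

We may assume that $f=F(\mathcal D,c)$ is finite. At most $f$ elements of $\mathcal D$ exceed $f$, since any $f+1$ such elements would form an admissible list. Hence $\mathcal D$ has $f+1$ largest elements $L_1\le\dots\le L_{f+1}$. This list is not admissible, so $cL_j\le j-1$ for some $j$. Take $k=L_j$. Then $N_k\le f+1-j$, and so $kc+N_k\le f$. □

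## 5 Conclusion

The bound $M+F(\mathcal D,C)-C$ follows from counting the instances that are outstanding when updates are accepted. It holds for Mesterharm's transformation of any deterministic mistake-driven algorithm, and for every algorithm after a one-symbol correction. For responsive algorithms, and for all algorithms on fixed targets, $C$ can be taken to be the number of changes of state in the delayed run. In the remaining case, our bound in terms of changes of state uses their worst-case number and a lag tuned to $\mathcal D$. We do not know whether this tuning can be avoided.
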